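# Sharp Risk of Deep Nets with Bounded Path Variation, and the Uniqueness of Gaussian Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barron and Klusowski bound the risk of ReLU networks with $L$ layers, $d$ inputs and total path variation $V$ by a multiple of $V\sqrt{(L+\log d)/n}$. For the uniform design and any fixed $L\ge2$, this is shown to be the minimax rate if and only if $\log n=O(d^{L-2}\log d)$. Earlier lower bounds reached it only for $n$ polynomial in $d$. The risk and the metric entropy are also determined, up to constants, through the transition. The method behind the upper bound is optimal as well. Up to constants, Gaussian complexity is the only homogeneous, isometry-invariant complexity that bounds the risk and is not increased by rectifiers or convex combinations.

## 1 Introduction

Suppose we observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=f^*(X_i)+\varepsilon_i$. The inputs have the uniform distribution $P$ on $[-1,1]^d$, and the errors are Normal$(0,\sigma^2)$, independent of the inputs. The target lies in the class $\mathcal F_{L,V}$ of ReLU networks with $L$ layers, arbitrary widths, and total path variation at most $V$. With $\|\cdot\|$ the $L_2(P)$ norm, the minimax risk is
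$$R_n(\mathcal F_{L,V})=\inf_{\hat f}\sup_{f^*\in\mathcal F_{L,V}}E\|\hat f-f^*\|^2 .$$

Building on [7], Barron and Klusowski [3] bound this risk by order $V\sqrt{(L+\log d)/n}$, and the metric entropy by order $V^2(L+\log d)/\epsilon^2$. Their bounds hold for every design. The argument carries Gaussian and Rademacher complexities through the network one layer at a time. We ask how far the bounds, and the argument, can be improved.

The available high-dimensional lower bounds use linear functions [17] or one hidden layer [2, 10]. They reach $V\sqrt{(\log d)/n}$ only when $n$ is at most a power of $d$. For instance, the sinusoids of [10] need frequencies of $\ell_1$ norm $v_0\gtrsim \log n/\log d$, and their realization by rectifiers leaves a gap of $v_0^{3/2}$. In fixed dimension, the entropy for one hidden layer is known [18]. Nakhleh and Nowak [14] ask what further layers do to it, and Maiale [12] shows that a second hidden layer raises its exponent. The constants in [12, 18] depend on $d$, so those results do not decide when the bounds of [3] are attained.

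Here it is shown that, for fixed $L\ge 2$, $V$ and $\sigma$, and large $d$,
$$R_n(\mathcal F_{L,V})\asymp \sigma V\sqrt{\frac{\log d}{n}}\left(1+\frac{\log n}{d^{L-2}\log d}\right)^{-1/4}$$
for $n$ between a multiple of $\log d$ and $\exp(d^{L-5/3})$. Beyond that range the risk remains of smaller order than $\sqrt{(\log d)/n}$. Thus each added layer multiplies by $d$ the range of $\log n$ in which [3] is sharp. For $L\ge3$, its rate cannot be improved even with as few as $(\log n)^{1/(L-2)}$ inputs.

The paper [3] also weighs Gaussian complexity against metric entropy. One may wonder whether some third measure of complexity would pass through the layers and give smaller risk bounds for some sets. We show that among measures that depend only on Euclidean distances there is none. The reason is a partial converse to the Sudakov–Fernique inequality. By contractions and convex combinations, every finite set can be produced from a segment of comparable Gaussian complexity. It can in turn produce a cube of comparable Gaussian complexity, and on a cube the risk bound is tight.

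Both results rest on one construction. A set of small radius can be copied into many orthogonal subspaces at a cost proportional to that radius. Averaging the copies preserves Gaussian complexity and shrinks the radius, which makes the next round of copying cheaper.

Section 2 sets out the networks and the standard tools. Section 3 proves the uniqueness of Gaussian complexity. Section 4, which can be read independently of Section 3, evaluates the metric entropy, and Section 5 derives the minimax risk.

## 2 Deep Nets and Their Variation

Let $\phi(z)=z_+$. Let $\mathcal K_1$ consist of the functions $b+\theta\cdot x$ on $[-1,1]^d$ with $|b|+\|\theta\|_1\le1$, and let $\mathcal K_{\ell+1}$ be the uniform closure of $\operatorname{conv}\{\pm\phi\circ\mathcal K_\ell\}$. By [3, Theorem 1], $\mathcal F_{L,V}=V\mathcal K_L$ is the closure of the class of networks with $L-1$ hidden layers, a linear output and path variation at most $V$. We do not count the constant input among the $d$ variables.

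Write $N(\epsilon,A)$ for the largest number of points of $A$ at mutual distances greater than $\epsilon$. Closure does not change this number, so our lower bounds also hold for finite networks.

Let $V_\ell$ be the norm with unit ball $\mathcal K_\ell$. Then
$$V_\ell(1)=1,\qquad V_{\ell+1}(\phi\circ f)\le V_\ell(f),\qquad V_{\ell+1}(f)\le2V_\ell(f).$$
Also $V_\ell(f)$ bounds both $\|f\|_\infty$ and the Lipschitz constant of $f$ for the maximum norm on the inputs.

A small function can be multiplied by a rapidly oscillating one at little cost. Compositions of this kind appear in [5], and ridges with varying amplitude are the main device of [12].

**Lemma 1.** *Let $\chi_\omega(x)=\cos(\pi\omega\cdot x)$ with $\omega\in\mathbb Z^d\setminus\{0\}$. If $\ell\ge2$ and $\|f\|_\infty\le a$, then*
$$V_{\ell+1}(f\chi_\omega)\le C_\ell\big(V_\ell(f)+a\|\omega\|_1^2\big).$$

*Proof.* For $\psi\in C^2[-1,1]$ and $|z|\le1$,
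$$\psi(z)=\psi(-1)+\psi'(-1)(z+1)_++\int_{-1}^1\psi''(u)(z-u)_+\,du .$$
Hence $V_{j+1}(\psi\circ g)\le C\|\psi\|_{C^2}(1+V_j(g))$ whenever $\|g\|_\infty\le1$. With $g=\omega\cdot x/\|\omega\|_1$ this gives $V_2(\chi_\omega)\le C\|\omega\|_1^2$. Now apply it with $\psi(z)=z^2$ to $g_\pm=(f/a\pm\chi_\omega)/2$, and use $f\chi_\omega=a(g_+^2-g_-^2)$. ∎

For a subset $A$ of a Hilbert space with standard Gaussian process $Z$, the Gaussian complexity is $w(A)=E\sup_{a\in A}Z(a)$. We use three standard facts [11, 19].

- **(G1)** Translations and closed convex hulls preserve $w$. A $\lambda$-Lipschitz map multiplies it by at most $\lambda$ (Sudakov–Fernique).
- **(G2)** If $A_1,\dots,A_M$ lie in a ball of radius $\rho$, then $w(\bigcup_i A_i)\le\max_i w(A_i)+\rho\sqrt{2\log M}$.
- **(G3)** $\log N(\epsilon,A)\le Cw(A)^2/\epsilon^2$ (Sudakov).

## 3 Complexities Compatible with Contraction

In this section, sets are finite nonempty subsets of Euclidean spaces of any dimension. The Euclidean norm is $|\cdot|$, products of sets are orthogonal, and $K$ denotes absolute constants. Call a function $\Gamma$ from such sets to $[0,\infty)$ a *network complexity* if

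1. $\Gamma$ agrees on isometric sets, and $\Gamma(tA)=t\Gamma(A)$ for $t>0$;
2. $\Gamma(\phi\circ A)\le\Gamma(A)$, where $\phi$ acts on each coordinate;
3. $\Gamma(B)\le\Gamma(A)$ whenever $B\subset\operatorname{conv}A$.

The last two properties correspond to the first two assertions of the Contraction Lemma in [3]. The isometry invariance in the first is shared by metric entropy and by the minimax risk for a Gaussian mean. Gaussian complexity and diameter are both network complexities.

We begin by showing that rectifiers and isometries generate all contractions. Approximation theorems in this spirit are proved in [8, 13]. Since $\Gamma$ is not assumed continuous, we need an exact version for finite sets.

**Lemma 2.** *If $\Gamma$ is a network complexity and $T$ is 1-Lipschitz on $A$, then $\Gamma(TA)\le\Gamma(A)$.*

*Proof.* Let $z_1,\dots,z_p$ be affine functions with $\sum_j|\nabla z_j|^2\le1$, and put $S=(I-\sum_j\nabla z_j\nabla z_j^{\top})^{1/2}$. The map $x\mapsto(z_1(x),\dots,z_p(x),Sx+b)$ is an isometry. Choose $b$ so that the last block is positive on the set at hand, and apply $\phi$. This *move* does not increase $\Gamma$. It lowers the squared distance between $x$ and $y$ by
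$$\sum_j\Big[(z_j(x)-z_j(y))^2-(z_j(x)_+-z_j(y)_+)^2\Big].\tag{1}$$
Coordinate projections do not increase $\Gamma$ either: translate so that the unwanted coordinates are negative and the others positive, and apply $\phi$.

Fix $\theta\in(0,1)$. Choose a unit vector $u$ and label the points of $A$ so that $u\cdot a_1<\dots<u\cdot a_N$. Make the move with $z_j(x)=\eta\,u\cdot(x-a_j)$ for $j<N$, where $\eta>0$ is small. The resulting points are affinely independent, because the array $z_j(a_i)_+$ is triangular. Let $D^0$ be their array of squared distances. Let $D^1$ be that of the affinely independent points $(\theta Ta_i,\eta e_i)$. For small $\eta$, we have $D^0_{ij}>D^1_{ij}$ for all $i<j$.

Each $D^t=(1-t)D^0+tD^1$, $0\le t\le1$, is realized by affinely independent points, since the corresponding Gram matrices are positive definite. By compactness there is a $\Lambda$, independent of $t$, such that any values in $[-1,1]$ at these points are interpolated by an affine function with gradient of norm at most $\Lambda$.

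For $i<j$, take the function with value $1$ at point $i$, value $-\tau$ at point $j$, and value $0$ at the others. Its contribution $E^{ij}$ to (1) is $2\tau+\tau^2$ on the pair $\{i,j\}$, is $\tau^2$ on the other pairs containing $j$, and is zero elsewhere. As $\tau\to0$, the arrays $E^{ij}/(2\tau)$ tend to the standard basis. So for a small $\tau>0$,
$$D^0-D^1=\sum_{i<j}\lambda_{ij}E^{ij},\qquad\lambda_{ij}>0 .$$
Take an integer $M\ge\Lambda^2\sum\lambda_{ij}$ and multiply these functions by $\sqrt{\lambda_{ij}/M}$. Together they give a move from $D^t$ to $D^{t+1/M}$. After $M$ moves and a projection we reach $\theta TA$. Thus $\theta\Gamma(TA)\le\Gamma(A)$, and we let $\theta\to1$. ∎

Write $A\succeq B$ if $B$ is obtained from $A$ in finitely many steps, each of which takes either a 1-Lipschitz image or a finite subset of the convex hull. By Lemma 2, every network complexity is monotone for this relation. Note that $A\succeq B$ implies $A\times D\succeq B\times D$.

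Let $Q_m=\{0,1/m\}^m$. Its diameter is $m^{-1/2}$, while $w(Q_m)=(2\pi)^{-1/2}$ for every $m$. By the Gilbert–Varshamov bound,
$$Q_m\text{ has at least }e^{m/8}\text{ points at mutual distances at least }1/(2\sqrt m).\tag{2}$$

**Lemma 3 (Splitting Lemma).**

*(a) For positive $\rho_1,\dots,\rho_p$, we have $\{0,2(\sum_j\sqrt{\rho_j})^2\}\succeq\prod_j\{0,\rho_j\}$.*

*(b) For all $m\ge1$ and $j\ge0$, we have $\{0,112/\sqrt m\}\times Q_m\succeq Q_{2^jm}$.*

*(c) There is an absolute constant $K_1$ with $\{0,K_1\}\succeq Q_m$ for all $m$.*

*Proof.* (a) Let $s=\sum_j\sqrt{\rho_j}$. A path of length $2s^2$ visits $0$ and all the points $s\sqrt{\rho_j}\,e_j$. These points are therefore a 1-Lipschitz image of a finite subset of the segment. The weights $\sqrt{\rho_j}/s$ express each vertex of the box as a convex combination of them.

(b) On $\{0,\sqrt{2/m}\}\times Q_m$, send $(0,y)$ to $(y,0)\in\mathbb R^{2m}$ and $(\sqrt{2/m},y)$ to $(0,y)\in\mathbb R^{2m}$. This map is 1-Lipschitz because $|y|^2+|y'|^2\le2/m$. The midpoints $(y/2,y'/2)$ form $Q_{2m}$. Repeating the step uses segments of lengths $\sqrt{2^{1-i}/m}$ for $0\le i<j$. By (a), they are all supplied by one segment of length $2\sqrt2(1-2^{-1/4})^{-2}m^{-1/2}<112/\sqrt m$.

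(c) By (a) and (b), a segment of fixed length produces every $Q_{2^j}$. If $m\le2^j<2m$, then $2Q_{2^j}\succeq Q_m$. ∎

Well separated parts of a set may be processed independently.

**Lemma 4.** *Let $A=\bigcup_iA_i$ and $B=\bigcup_iB_i$, with $A_i\succeq B_i$ for each $i$. Suppose $\rho>0$ bounds the diameters of $B$ and of every $A_i$, and that different $A_i$ are at distance at least $2\rho$. Then $A\succeq B$.*

*Proof.* Take mutually orthogonal subspaces $E_i$ of large dimension, and orthonormal vectors $e_i$ orthogonal to all of them. Place an isometric copy $Y_i$ of $A_i$ in $E_i$, with $0\in Y_i$. For $y\in E_i$ and $y'\in E_j$ with $i\ne j$,
$$|(\rho e_i+y)-(\rho e_j+y')|^2=2\rho^2+|y|^2+|y'|^2.\tag{3}$$
On the copies this is at most $4\rho^2$, so $A\succeq\bigcup_i(\rho e_i+Y_i)$.

Now carry out the steps from $A_i$ to $B_i$ inside $E_i$. The convex steps are legitimate for the whole set. In a Lipschitz step, extend the map to the origin by Kirszbraun's theorem, and translate the image so that the origin is fixed. Norms then do not increase, so by (3) the step is 1-Lipschitz on the whole set.

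We end with isometric copies of the $B_i$ at mutual distances at least $\sqrt2\rho$. Mapping each copy onto $B_i$ is 1-Lipschitz, since $\operatorname{diam}B\le\rho$. ∎

We need two results of Talagrand [19, Chapter 2].

- **(T1) Convex hull theorem.** If $0\in A$, then $A\subset\operatorname{conv}\{0,u_1,\dots,u_M\}$ for some vectors with $|u_i|\le Kw(A)/\sqrt{\log(i+1)}$.
- **(T2) Partitioning theorem, with the generic chaining bound.** Let $F\ge0$ be a nondecreasing function of the subsets of $A$, and let $c_*>0$. Suppose that for all $k\ge1$ and $a>0$,
$$F\Big(\bigcup_{i\le2^k}H_i\Big)\ge c_*a\sqrt k+\min_iF(H_i)$$
whenever the nonempty sets $H_i\subset A$ lie in balls of radius $a/16$ whose centers are at mutual distances at least $a$. Then $w(A)\le K(F(A)/c_*+\operatorname{diam}A)$.

**Theorem 1.** *There is an absolute constant $K$ such that, for every finite set $A$ and all sufficiently small $h>0$,*
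$$\{0,Kw(A)\}\ \succeq\ A\ \succeq\ \{0,h\}^{\lfloor w(A)/(Kh)\rfloor}.$$

*Proof.* We may assume that $A$ has at least two points. We prove the second relation first. Let $m_h(H)$ be the largest $m$ with $H\succeq\{0,h\}^m$, which is finite by (G1). Put
$$F(H)=\liminf_{h\to0}h\,m_h(H).$$
This function is monotone for $\succeq$. Lemma 3(c) gives $F(\{0,t\})\ge t/K_1$, and hence $F(A)\ge\operatorname{diam}(A)/K_1$.

Take sets $H_i$ as in (T2), and let $m=\min_im_h(H_i)$. The $H_i$ have diameters at most $a/8$ and mutual distances at least $7a/8$. Each produces $\{0,h\}^m$, whose diameter is therefore at most $a/8$. The set
$$B=\{0,a/(4\sqrt k)\}^k\times\{0,h\}^m$$
is a union of $2^k$ copies of that cube, and has diameter at most $3a/8$. Lemma 4 gives $\bigcup_iH_i\succeq B$. Consequently
$$m_h\Big(\bigcup_iH_i\Big)\ge k\,m_h\big(\{0,a/(4\sqrt k)\}\big)+\min_im_h(H_i).$$
Thus $F$ satisfies (T2) with $c_*=1/(4K_1)$. It follows that $w(A)\le KF(A)$, which gives the second relation after enlarging $K$.

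For the first relation, put $\rho_j=32^{-j}$ and $m_j=\rho_j^{-2}$. Translate and rescale $A$ so that (T1) gives $|u_i|^2\le1/(8192\log(i+1))$, with $w(A)$ equal to an absolute constant. Let $U_0=\{0\}$, and for $j\ge1$ let $U_j$ consist of the $u_i$ with $e^{m_{j-1}/8}<i+1\le e^{m_j/8}$. Let $U_J$ be the last nonempty one. Each $U_j$ has at most $e^{m_j/8}$ points, all of norm at most $\rho_j$. By (2), $4Q_{m_j}\succeq U_j$.

With $\mu=20000$, we claim that
$$X_j:=\{0,\mu\rho_j\}\times4Q_{m_j}\ \succeq\ U_j\cup\dots\cup U_J .$$
This holds for $j=J$. Assume it for $j+1$, and set
$$Y=\{0,448\rho_j\}\times\{0,\mu\rho_{j+1}\}\times4Q_{m_j}.$$
Then $Y\succeq U_j$, and $Y\succeq X_{j+1}$ by Lemma 3(b). The diameter of $Y$ is at most $\beta\rho_j$, where $\beta=452+\mu/32$. Since $\mu\ge18\beta$, Lemma 3(a) and the Cauchy–Schwarz inequality give $X_j\succeq\{0,2\beta\rho_j\}\times Y$. Apply Lemma 4 to these two copies of $Y$, sending one to $U_j$ and the other to $U_{j+1}\cup\dots\cup U_J$. This proves the claim.

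Finally, $X_0\succeq A$ by the claim, and $X_0$ comes from a segment of fixed length by Lemma 3(a). ∎

Let $r_\sigma(A)$ be the minimax value of $E|\hat a-a|^2$ for estimating $a\in A$ from one Normal$(a,\sigma^2I)$ observation. Least squares gives $r_\sigma(A)\le2\sigma w(A)$.

**Theorem 2 (Uniqueness of Gaussian complexity).** *Let $\Gamma$ be a network complexity. Suppose that one of the bounds*
$$r_\sigma(A)\le\sigma\,\Gamma(A),\qquad\qquad\log N(\epsilon,A)\le\Gamma(A)^2/\epsilon^2+2\log2$$
*holds for all $A$ and all $\sigma>0$, respectively all $\epsilon>0$. Then for every $A$,*
$$w(A)/K\ \le\ \Gamma(A)\ \le\ K\,\Gamma(\{0,1\})\,w(A).$$
*The upper bound holds for every network complexity.*

*Proof.* The upper bound follows from the first relation of Theorem 1. For the lower bound, let $B=\{0,h\}^m$ be the cube in the second relation. The uniform prior gives $r_h(B)\ge mh^2/K$, so the risk hypothesis implies $\Gamma(B)\ge mh/K$. By (2), $\log N(h\sqrt m/3,B)\ge m/8$, so the entropy hypothesis implies the same for large $m$. Now use $\Gamma(A)\ge\Gamma(B)$ and let $h\to0$. ∎

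Hadwiger's classical characterization of mean width assumes additivity, which is not required here. Gao [6] constructed particular sets whose entropy increases as much as possible under a convex hull. Theorem 1 applies to every set, and with (G3) it shows that
$$\sup_{B\preceq A}\ \sup_{\epsilon>0}\ \epsilon\sqrt{\log N(\epsilon,B)}\asymp w(A).$$
Theorem 2 does not cover measures that depend on the coordinates, such as Rademacher complexity.

## 4 Metric Entropy

We return to the networks and the $L_2(P)$ distance. From now on $L\ge2$ is fixed, the positive constants $c,C$ depend at most on $L$, and $d$ is sufficiently large in terms of $L$. Put
$$\kappa(t)=1+\frac{\log t}{d^{L-2}\log d}.$$

**Theorem 3.** *For $0<\epsilon\le cV$,*
$$\log N(\epsilon,\mathcal F_{L,V})\le C\,\frac{V^2\log d}{\epsilon^2\sqrt{\min\{\kappa(V/\epsilon),d\}}}.$$
*If also $\log(V/\epsilon)\le d^{L-5/3}$, then*
$$\log N(\epsilon,\mathcal F_{L,V})\ge c\,\frac{V^2\log d}{\epsilon^2\sqrt{\kappa(V/\epsilon)}}.$$

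The square root arises in the first hidden layer. Let $f=\sum_Sf_S$ be the orthogonal Hoeffding (ANOVA) decomposition over subsets $S$ of the coordinates, and let $\Pi_kf=\sum_{|S|\ge k}f_S$. If $X'$ is obtained from $X\sim P$ by resampling an independent random set $T$ of coordinates, then
$$E(f(X)-f(X'))^2=2\sum_S\Pr(S\cap T\ne\emptyset)\,\|f_S\|^2.\tag{4}$$
Part (a) of the next lemma is a weighted form of Peres's argument for noise stability [16]. Part (b) is the analogue of the familiar Fourier tail of the majority function.

**Lemma 5.** *Let $k\ge1$ be an integer.*

*(a) For affine functions $u$ and $v$, we have $\|\Pi_k(v\,1_{\{u>0\}})\|^2\le C\|v\|^2/\sqrt k$.*

*(b) If $t\ge Ck$, then $\|\Pi_k\operatorname{sgn}(x_1+\dots+x_t)\|^2\ge c/\sqrt k$.*

*Proof.* (a) Put $h=1_{\{u>0\}}$ and $g=vh$. Draw $X^+$ and $X^-$ independently from $P$, and assign each coordinate independently and uniformly to one of $k$ groups. For uniform signs $s\in\{\pm1\}^k$, evaluate the functions at the point whose coordinates in group $j$ come from $X^{s_j}$. Let $s^j$ be $s$ with its $j$th sign reversed. This reversal resamples each coordinate with probability $1/k$, so (4) gives
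$$k\|\Pi_kg\|^2\le\sum_jE(g(s)-g(s^j))^2 .$$

Condition on everything except $s$. Then $v=b_0+\sum_jb_js_j$, and $h$ is monotone in each $s_j$, in a direction $\eta_j\in\{\pm1\}$. With $v_j=v-b_js_j$,
$$(g(s)-g(s^j))^2\le2v_j^2\,|h(s)-h(s^j)|+8b_j^2 .$$
Since $v_j$ does not depend on $s_j$, monotonicity gives $E_s[v_j^2|h(s)-h(s^j)|]=2E_s[\eta_js_jv_j^2h]$. Also
$$\sum_j\eta_js_jv_j^2=v^2\sum_j\eta_js_j-2v\sum_j\eta_jb_j+\sum_j\eta_js_jb_j^2 .$$
By Cauchy–Schwarz and $E_sv^4\le3(E_sv^2)^2$, the right side has expected absolute value at most $C\sqrt k\,E_sv^2$. Removing the conditioning gives $k\|\Pi_kg\|^2\le C\sqrt k\,\|v\|^2$.

(b) Let $W_j=\|\Pi_j\operatorname{sgn}(x_1+\dots+x_t)\|^2$. By (a), $W_j\le C/\sqrt j$. Resample $r$ of the $t$ coordinates, chosen uniformly, where $r\le t/2$ exceeds a large constant. The sign changes if the old part of the sum exceeds $\sqrt r$, its replacement is below $-\sqrt r$, and the remainder lies in $[-\sqrt r,\sqrt r]$. By the Berry–Esseen theorem this has probability at least $c\sqrt{r/t}$. A set $S$ is hit with probability at most $|S|r/t$, so (4) gives
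$$c\sqrt{r/t}\le\frac rt\sum_{j=1}^{k-1}W_j+W_k\le C\frac rt\sqrt k+W_k .$$
Take $r=\lfloor c't/k\rfloor$ with $c'$ small. ∎

### 4.1 Upper bound

We remove a finite-dimensional subspace and bound the Gaussian complexity of what remains, as is done for a single convex hull in [4]. Let $G_R$ be conditional expectation with respect to the partition of $[-1,1]^d$ into $R^d$ equal cubes.

**Lemma 6.** *If $J$ is an orthogonal projection of rank at most $D$, where $D\ge2$ is an integer, then*
$$w\big((I-G_{D^2})\mathcal K_{\ell+1}\big)\le w\big((I-J)\mathcal K_\ell\big)+C/D .$$

*Proof.* Let $\delta=D^{-2}$. Divide $\mathcal K_\ell$ into $M\le(3/\delta)^D$ pieces $A_i$ such that each $JA_i$ lies in a ball of radius $\delta$. Then
$$w(A_i)\le w((I-J)\mathcal K_\ell)+\delta\sqrt D .$$
By (G1), the same bound holds for each of the $2M$ sets $\pm(I-G_{D^2})(\phi\circ A_i)$. These sets lie in the ball of radius $2\delta$ about zero, because the functions in $\phi\circ A_i$ are 1-Lipschitz. Their closed convex hull contains $(I-G_{D^2})\mathcal K_{\ell+1}$. Apply (G2), and note that $\delta\sqrt D+2\delta\sqrt{2\log(2M)}\le C/D$. ∎

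*Proof of the upper bound in Theorem 3.* By scaling, let $V=1$. Fix an integer $1\le k\le d$. For affine $u$ and $v$,
$$\phi(u+v)-\phi(u)=\int_0^1v\,1_{\{u+tv>0\}}\,dt .$$
By Lemma 5(a), the map $u\mapsto\Pi_k\phi(u)$ is therefore $Ck^{-1/4}$-Lipschitz on $\mathcal K_1$. We have $w(\mathcal K_1)\le C\sqrt{\log d}$, and $w(A\cup-A)\le2w(A)$ whenever $0\in A$. Hence
$$w(\Pi_k\mathcal K_2)\le Ck^{-1/4}\sqrt{\log d}.$$

Put $R=(d+1)^2$. Lemma 6, with $J$ the projection onto the affine functions, gives $w((I-G_R)\mathcal K_2)\le C/d$. The projections $G_R$ and $\Pi_k$ commute, since $G_R$ acts on each coordinate separately. So $J_2=(I-\Pi_k)G_R$ is an orthogonal projection, of rank at most $(dR)^k\le d^{4k}$. From $I-J_2=\Pi_k+(I-\Pi_k)(I-G_R)$ we get
$$w((I-J_2)\mathcal K_2)\le Ck^{-1/4}\sqrt{\log d}.$$

Each further use of Lemma 6 replaces the rank bound $D$ by $D^{2d}$. We arrive at a projection $J_L$ of rank at most $D$, where
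$$\log D=4k(2d)^{L-2}\log d,\qquad w((I-J_L)\mathcal K_L)\le Ck^{-1/4}\sqrt{\log d}.$$
Cover $J_L\mathcal K_L$ by a volume argument and $(I-J_L)\mathcal K_L$ by (G3). This yields
$$\log N(\epsilon,\mathcal K_L)\le D\log(C/\epsilon)+\frac{C\log d}{\epsilon^2\sqrt k}.\tag{5}$$

Take $k=\min\{d,\lfloor2^{-L}(\kappa(1/\epsilon)-1)\rfloor\}$. If $k\ge1$, then $k\le D\le1/\epsilon$. The first term of (5) is then at most $C\epsilon^{-3/2}\le C/(\epsilon^2\sqrt k)$, and the bound follows. If $k=0$, then $\kappa(1/\epsilon)\le C$, and the bound follows from (G3) and $w(\mathcal K_L)\le2^Lw(\mathcal K_1)$. ∎

### 4.2 Lower bound

The next lemma averages orthogonal copies of a packing. We require separation with both signs, which leaves the signs free to make the averages uniformly small.

**Lemma 7.** *Let $\mathcal G$ be a finite set with at least $16$ elements, and let $\Pi$ be an orthogonal projection. For $1\le j\le q$ and $g\in\mathcal G$, let $\psi_{j,g}$ be functions with $V_\ell(\psi_{j,g})\le v$. Suppose that*
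$$\Pi\psi_{j,g}\perp\Pi\psi_{j',g'}\quad(j\ne j'),\qquad\|\Pi(\psi_{j,g}\pm\psi_{j,g'})\|\ge\delta>0\quad(g\ne g').$$
*Then there is a family $\mathcal G'$ of signed averages $q^{-1}\sum_j\pm\psi_{j,g_j}$ such that, for distinct $f,f'\in\mathcal G'$,*
$$\log|\mathcal G'|\ge\frac q4\log|\mathcal G|,\qquad\|f\pm f'\|^2\ge\frac{\delta^2}{2q},\qquad V_\ell(f)\le v,\qquad\|f\|_\infty\le Cv\sqrt{\frac{d\log(2q)}q}.$$

*Proof.* A Hamming ball of radius $q/2$ in $\mathcal G^q$ has at most $2^q|\mathcal G|^{q/2}$ elements. Greedy selection therefore gives at least $|\mathcal G|^{q/4}$ words that pairwise differ in at least $q/2$ places. Whatever signs are attached to each word, projection by $\Pi$ gives the separation, and convexity gives the variation bound.

For a given word, take random signs. The expected maximum of $|f|$ over the centers of the $q^d$ grid cubes is at most $v\sqrt{2\log(2q^d)/q}$. Fix signs that meet this bound. The Lipschitz property extends it to all inputs at an extra cost of $v/q$. ∎

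*Proof of the lower bound in Theorem 3.* Let $V=1$, and fix an integer $k$ with $24\le k\le d^{1/3}$. Take $L$ disjoint blocks of $b=\lfloor d/L\rfloor$ coordinates. We construct families $\mathcal G_1,\dots,\mathcal G_L$ by Lemma 7, with $q=q_\ell$ at stage $\ell$. The functions in $\mathcal G_\ell$ depend only on the first $\ell$ blocks.

*First layer.* In the first block, take $q_1=\lfloor d^{3/4}\rfloor$ disjoint groups of $\lfloor d^{1/5}\rfloor$ coordinates. Let $\psi_{j,g}$ be coordinate $g$ of group $j$, and let $\Pi=I$. Distinct members of the resulting family $\mathcal G_1$ satisfy $\|g\pm g'\|^2\ge1/(3q_1)$. Each member is a signed average of $q_1$ coordinates, so $Eg^4\le q_1^{-2}$.

*Second layer.* Let $t=\lfloor d^{3/8}\rfloor$, and take a prime $p\in[\sqrt d,2\sqrt d]$. Index $tp\le b$ coordinates of the second block by $\{1,\dots,t\}\times\mathbb F_p$. As in the designs of [15], let $S_1,\dots,S_{q_2}$ be the graphs of the $q_2=p^k$ polynomials of degree less than $k$. Each has $t$ elements, and any two share fewer than $k$. For $g\in\mathcal G_1$, put
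$$y_j=\frac1t\sum_{i\in S_j}x_i,\qquad\psi_{j,g}=\frac{|g+y_j|-|g-y_j|}2=\operatorname{sgn}(gy_j)\min\{|g|,|y_j|\}.$$
Then $V_2(\psi_{j,g})\le4$. Let $\Pi$ keep the Hoeffding components that involve at least $k$ coordinates of the second block. The small intersections make the $\Pi\psi_{j,g}$ orthogonal for different $j$.

By the Berry–Esseen theorem, $P(|y_j|<r)\le C(r\sqrt t+1/\sqrt t)$. Since $g$ and $y_j$ are independent,
$$\|\psi_{j,g}-g\operatorname{sgn}y_j\|^2\le E\big[g^21_{\{|y_j|<|g|\}}\big]\le\frac C{q_1}\Big(\sqrt{t/q_1}+1/\sqrt t\Big)\le\frac{Cd^{-3/16}}{q_1}.$$
On the other hand, for $g\ne g'$, Lemma 5(b) gives
$$\|\Pi((g\pm g')\operatorname{sgn}y_j)\|^2=\|g\pm g'\|^2\,\|\Pi_k\operatorname{sgn}y_j\|^2\ge\frac c{q_1\sqrt k}.$$
The former quantity is negligible beside the latter, because $k^{-1/2}\ge d^{-1/6}$. So Lemma 7 applies with $\delta^2=c/(q_1\sqrt k)$ and produces $\mathcal G_2$. Note that $q_2\ge d^{k/2}\ge d^{12}$.

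*Later layers.* Let $\ell\ge3$. Suppose that $q_{\ell-1}\ge d^{12}$ and that $V_{\ell-1}\le C$ on $\mathcal G_{\ell-1}$. By Lemma 7, each $g\in\mathcal G_{\ell-1}$ has $\|g\|_\infty\le q_{\ell-1}^{-1/3}$.

Put $R=\lfloor q_{\ell-1}^{1/12}\rfloor$. Use the $q_\ell=R^b$ frequencies $\omega\in\{1,\dots,R\}^b$ on block $\ell$, and set $\psi_{\omega,g}=g\chi_\omega$. These functions are orthogonal for different $\omega$, and
$$\|\psi_{\omega,g}\pm\psi_{\omega,g'}\|^2=\tfrac12\|g\pm g'\|^2 .$$
Since $q_{\ell-1}^{-1/3}(dR)^2\le1$, Lemma 1 gives $V_\ell(\psi_{\omega,g})\le C$. Lemma 7 with $\Pi=I$ produces $\mathcal G_\ell$. Moreover $\log q_\ell\ge(b/24)\log q_{\ell-1}$, so the induction continues.

*Counting.* Put $m_\ell=q_1\cdots q_\ell$. The family $\mathcal G_\ell$ has log-cardinality at least $cm_\ell\log d$, squared separation at least $c/(m_\ell\sqrt k)$, and $V_L\le C$. Also
$$\log m_L\ge ck\,d^{L-2}\log d.\tag{6}$$
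We may stop at any stage $\ell$ and use any $q\le q_\ell$ there. Thus for each real $m\in[1,m_L]$, we can make the product of the $q$'s lie in $[m/2,m]$. After division by $C$, this gives a subset of $\mathcal K_L$ with log-cardinality at least $cm\log d$ and squared separation greater than $c_1/(m\sqrt k)$, for a constant $c_1\le1$.

Given $\epsilon$, take $k=\lceil C\kappa(1/\epsilon)\rceil$, with $C\ge24$ large enough that (6) implies $m_L\ge\epsilon^{-2}$. The hypothesis $\log(1/\epsilon)\le d^{L-5/3}$ ensures $k\le d^{1/3}$ for large $d$. Now take $m=c_1/(\epsilon^2\sqrt k)$. This is at most $m_L$, and it is at least $1$ for $\epsilon\le c$, because $k\le C(1+\log(1/\epsilon))$. The lower bound follows. ∎

## 5 Minimax Risk

Since the entropy bounds match, they determine the risk.

**Theorem 4.** *Let $\tau=V\sqrt n/\sigma$, and assume $\tau\ge C\sqrt{\log d}$. Put $\bar\kappa=\min\{\kappa(\tau),d\}$ and*
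$$\epsilon_n^2=\sigma V\,\bar\kappa^{-1/4}\sqrt{\frac{\log d}n}.$$
*Then $R_n(\mathcal F_{L,V})\le C(1+V^2/\sigma^2)\,\epsilon_n^2$. If $\log\tau\le d^{L-5/3}$, then also $R_n(\mathcal F_{L,V})\ge c\,\epsilon_n^2$.*

*Proof.* Write $N(\epsilon)=N(\epsilon,\mathcal F_{L,V})$. We use two standard inequalities. Least squares over a maximal $\epsilon$-packing of a class bounded by $V$ gives [1, 9]
$$R_n\le C\Big(\epsilon^2+(\sigma^2+V^2)\frac{\log(2N(\epsilon))}n\Big).\tag{7}$$
Fano's inequality in the form of [20] gives, for all $\epsilon,\delta>0$ with $N(\delta)\ge2$,
$$R_n\ge\frac{\delta^2}4\Big(1-\frac{\log N(\epsilon)+n\epsilon^2/(2\sigma^2)+\log2}{\log N(\delta)}\Big).\tag{8}$$

Set
$$H=\frac{n\epsilon_n^2}{\sigma^2}=\frac{V^2\log d}{\epsilon_n^2\sqrt{\bar\kappa}}\ge1 .$$
We have $(V/\epsilon_n)^2=\tau\bar\kappa^{1/4}/\sqrt{\log d}$. Hence $\epsilon_n\le cV$ and $\kappa(V/\epsilon_n)\ge\kappa(\tau)/2$. Theorem 3 gives $\log N(\epsilon_n)\le CH$, and (7) yields the upper bound.

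Now suppose $\log\tau\le d^{L-5/3}$, so that $\bar\kappa=\kappa(\tau)$. Since $\bar\kappa\le\tau$, we have $V/\epsilon_n\le\tau^{5/8}$. For a fixed $\beta\in(0,1)$ and large $d$, it follows that $V/(\beta\epsilon_n)\le\tau$. Theorem 3 then gives $\log N(\beta\epsilon_n)\ge cH/\beta^2$, with $c$ independent of $\beta$. Use (8) with $\epsilon=\epsilon_n$ and $\delta=\beta\epsilon_n$, taking $\beta$ small enough that the fraction inside the parentheses is at most $1/2$. ∎

**Corollary 1.** *Fix $L\ge2$, $V$ and $\sigma$. Let $d\to\infty$ and $n/\log d\to\infty$. Then $R_n(\mathcal F_{L,V})$ is of exact order $\sqrt{(\log d)/n}$ if and only if $\log n=O(d^{L-2}\log d)$.*

**Remarks.**

1. The uniform design is one of those allowed in [3]. So the distribution-free rate of [3, Theorem 2] cannot be improved anywhere in the range of Corollary 1.

2. Another design can gain at most one layer. Lemma 6 holds for every design. Starting it from $D=d+1$ leaves a residual complexity of at most $C/d$, with log-rank $(2d)^{L-1}\log(d+1)$. The arguments for (5) and (7) then give risk $O(1/(d\sqrt n))$ for every design once $\log n\ge Cd^{L-1}\log d$, with $V$ and $\sigma$ fixed.

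3. The constants in Theorems 3 and 4 depend on $L$. These theorems do not decide whether the term $L$ in $\sqrt{L+\log d}$ is needed when the depth grows with $d$.
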